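# On the Weihrauch Complexity of Properly Learning Littlestone Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how noncomputable empirical risk minimization (ERM) can be for a computably presented hypothesis class of Littlestone dimension $d$ over a computable metric space. In the worst case, ERM on $n$ examples takes $\Theta(n^{1-2^{-d}})$ mind changes, or equivalently that many parallel instances of $\mathsf{LPO}$. This remains true relative to every oracle that does not compute the halting set. Relative to every oracle that does, the answer is $\Theta_d(n^{d/(d+1)})$. The same bounds, with $1/\epsilon$ in place of $n$, hold for proper agnostic PAC learning with unrestricted sample size. We also show that every computably presented class either has an ERM computable from the halting set or requires $\Omega(\sqrt n)$ mind changes relative to every oracle.

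**Contents.** 1. Introduction · 2. Preliminaries · 3. The cost of proper learning · 4. Bounds on the cost

## 1. Introduction

A hypothesis class of finite VC dimension can be learned by choosing a hypothesis that makes the fewest errors on the sample. This choice may be impossible to compute, even when the hypotheses themselves can be listed and evaluated. A search eventually meets an optimal hypothesis, but may have no way to recognize it.

Ackerman, Asilis, Di, Freer, and Tristan [AAD+21] measured this difficulty for computably presented classes over computable metric spaces. They showed that some ERM is strongly Weihrauch reducible to the limit operator of the index space. They also gave two lower bounds for proper learners. The first encodes the halting problem in a class with discrete features. The second uses continuous features to reduce the limit operator on Baire space to the parallelization of the learner, together with a sample function.

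These results leave open the cost of a single run of the learner. The limit operator is already equivalent to the parallelization of $\mathsf{LPO}$, the problem of answering one existential question about the input. Parallelization therefore cannot distinguish a learner that needs one such question from a learner that needs one per example. Without it, the number of parallel questions equals the number of times the learner must be allowed to change its mind. On $n$ examples, keeping the best hypothesis found so far takes at most $n$ mind changes.

We determine how far this bound can be improved for classes of finite Littlestone dimension. Both lower-bound classes of [AAD+21] have Littlestone dimension one. In dimension $d$, the worst-case number of mind changes depends on the available oracle $Z$ as follows.

| Oracle | ERM on $n$ examples | Proper learning to excess error $\epsilon$, at fixed confidence |
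|---|---|---|
| $\emptyset'\not\le_T Z$, including no oracle | $\Theta(n^{1-2^{-d}})$ | $\Theta(\epsilon^{-(1-2^{-d})})$ |
| $\emptyset'\le_T Z$ | $\Theta_d(n^{d/(d+1)})$ | $\Theta_d(\epsilon^{-d/(d+1)})$ |

The first row is attained with discrete features, and its constants do not depend on $d$. The second is attained on a convergent sequence. Thus the two obstructions found in [AAD+21], undecidability and discontinuity, have the same exponent in dimension one and different exponents in every higher dimension. Their continuous example turns out to require $\Theta(\sqrt n)$ mind changes, which we show is the least possible cost for a class with no continuous ERM.

Section 2 collects background, and Section 3 defines the costs and states the main theorem. Section 4 proves the upper bounds and then the lower bounds.

### 1.1. Related work

Computable PAC learning on $\mathbb N$ was introduced in [AAB+20]. Sterkenburg [Ste22] characterized proper learning with a computable sample function in terms of computable ERM. Delle Rose, Kozachinskiy, Rojas, and Steifer [DKRS23] showed that even Littlestone dimension one does not guarantee a computable PAC learner. Our Lemma 3.4 adapts the resampling argument used in these two papers. Effective aspects of Littlestone dimension are studied in [HB23] and [DKS24], and [BC] considers the Weihrauch complexity of obtaining a learner from a description of a class. We know of no earlier sublinear upper bound on the mind changes of ERM for Littlestone classes, nor of lower bounds with the exponents above.

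Both exponents have appeared elsewhere. Chen, Jiang, and Wu [CJW25] show that the Egyptian and Engel fractions of length $d$ have Minkowski dimensions $1-2^{-d}$ and $d/(d+1)$, respectively. The multiplicities in our hard samples can be viewed as integer analogues of those expansions. The trade-off in Lemma 4.5 and Theorem 4.9 is of the kind found by Bentley and Saxe [BS80] for rebuilding data structures.

Our upper bounds use the dimension-reduction step of Littlestone's algorithm [Lit88]. Representing a point by a majority vote, as in Lemma 4.3, is a form of the definability of types in stability theory [She90].

## 2. Preliminaries

We write $[n]=\{0,\dots,n-1\}$ and $\emptyset'$ for the halting set.

### 2.1. Weihrauch reducibility and guesses

Computable metric spaces and their representations are as in [AAD+21, §2.1]. A **name** of a point is a sequence $(t_i)$ of ideal points converging to it, with $\operatorname{dist}(t_i,t_j)<2^{-i}$ for $i<j$.

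The map $\mathsf{LPO}\colon\mathbb N^{\mathbb N}\to\{0,1\}$ tells whether a sequence has a nonzero entry. We write $f\le_W^Z\mathsf{LPO}^q$ when there are two machines with oracle $Z$ that behave as follows. The first turns any name of an input $x$ into $q$ sequences. The second, given that name and the values of $\mathsf{LPO}$ on those sequences, produces a name of $f(x)$. See [BGP21] for background.

**Definition 2.1.** Let $f$ take values in $\mathbb N$. Consider a machine that reads a name of $x$, need not halt, and prints at most $r$ numbers. It **$r$-enumerates** $f$ if $f(x)$ is always among the numbers printed. It **computes $f$ with $r$ guesses**, or $r-1$ mind changes, if $f(x)$ is always the last number printed.

The next fact is standard.

**Lemma 2.2.** *For $f$ with values in $\mathbb N$, we have $f\le_W^Z\mathsf{LPO}^q$ if and only if a machine with oracle $Z$ computes $f$ with $q+1$ guesses.*

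*Proof.* Given a reduction, treat each of the $q$ sequences as zero until a nonzero entry is seen. The presumed answer vector takes at most $q+1$ values, the last of which is correct. Run the second machine on each vector until that vector is abandoned, and print its result if one appears.

Conversely, ask for each $j=1,\dots,q$ whether more than $j$ numbers are ever printed. The answers say which guess to wait for. ∎

We use Kummer's cardinality theorem in its relativized form.

**Theorem 2.3** ([Kum92]). *Let $B\subseteq\mathbb N$ and $k\ge1$. If the function $(e_1,\dots,e_k)\mapsto|\{i:e_i\in B\}|$ is $k$-enumerable relative to $Z$, then $B\le_T Z$.*

### 2.2. Learning theory

A **computable presentation** is a computable map $\mathfrak H\colon\mathcal I\times\mathcal X\to\{0,1\}$, where $\mathcal I$ and $\mathcal X$ are computable metric spaces. It presents the class $\mathcal H=\{\mathfrak H(\iota,\cdot):\iota\in\mathcal I\}$. A **proper learner** is a Borel map from samples to $\mathcal I$, and we identify its output with the hypothesis indexed.

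The algorithms of [AAD+21, §4.1] return ideal points of $\mathcal I$, and so do ours. Accordingly, we assume that these points belong to $\mathcal I$. Let $h_0,h_1,\dots$ be the corresponding hypotheses, and let $\mathcal H_0$ be the class they form. We use three consequences of the definitions.

- The functions $h_j$ are uniformly computable.
- Every member of $\mathcal H$ is a pointwise limit of a sequence in $\mathcal H_0$. In particular, the two classes have the same restrictions to finite sets.
- It is a $\Sigma^0_1$ question whether some point of $\mathcal X$ in a given rational ball gives prescribed values to finitely many $h_j$. Indeed, these points form the trace on $\mathcal X$ of an effectively open set. Such a set meets $\mathcal X$ exactly when it contains an ideal point.

For a nonempty sample $S=(x_i,y_i)_{i\in[n]}$ and a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, put
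$$L_S(h)=\tfrac1n\,|\{i:h(x_i)\ne y_i\}|,\qquad L_{\mathcal D}(h)=\mathcal D\{(x,y):h(x)\ne y\}.$$
Let $\operatorname{opt}(S)=\min_{h\in\mathcal H}L_S(h)$. Samples may contain repetitions. An **ERM** is a proper learner whose output on $S$ has empirical error $\operatorname{opt}(S)$.

**Definition 2.4.** Consider a complete binary tree whose internal nodes are labeled by points, with the two edges below each node labeled $0$ and $1$. A class $V$ **shatters** the tree if every branch agrees with some member of $V$. The **Littlestone dimension** $\operatorname{Ldim}V$ is the supremum of the depths of shattered trees, with $\operatorname{Ldim}\emptyset=-1$. A **core** of $V$ is a finite subclass of the same dimension.

Every class of finite dimension has a core, and VC dimension is at most Littlestone dimension. The points along a branch of a shattered tree are distinct. Hence indicators of sets of size at most $d$ form a class of dimension at most $d$.

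**Lemma 2.5** ([Lit88]). *Let $V$ be nonempty and of finite dimension, and let $x$ be a point. At most one of the two classes $\{h\in V:h(x)=c\}$ has dimension $\operatorname{Ldim}V$. In particular, if every member of a core of $V$ takes the value $c$ at $x$, then*
$$\operatorname{Ldim}\{h\in V:h(x)\ne c\}<\operatorname{Ldim}V.$$

*Proof.* Otherwise, joining two shattered trees below a root labeled $x$ gives a deeper shattered tree. ∎

Exchanging the roles of points and hypotheses gives the **dual dimension** $\operatorname{Ldim}^*$. The following bound comes from the comparison between Littlestone dimension and threshold dimension.

**Theorem 2.6** ([Bha21]; see also [ALMM19, Theorem 3]). *A class of Littlestone dimension at most $d$ has dual dimension at most $D_d:=2^{2^{d+2}}$.*

## 3. The cost of proper learning

Fix a computable presentation and an oracle $Z$.

**Definition 3.1.** A proper learner $\mathfrak A$ is an **$\epsilon$-ERM** if $L_S(\mathfrak A(S))<\operatorname{opt}(S)+\epsilon$ for every nonempty $S$. It is **$(\epsilon,\delta)$-accurate at size $m$** if, for every Borel distribution $\mathcal D$,
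$$\Pr_{S\sim\mathcal D^m}\Big[L_{\mathcal D}(\mathfrak A(S))\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon\Big]\ge1-\delta.$$

**Definition 3.2.** The **cost** of a proper learner at size $m$ is the least $q+1$ such that its restriction to samples of size $m$ is $\le_W^Z\mathsf{LPO}^q$, or $\infty$ if there is no such $q$.

- $\mathsf E^Z(n)$ is the least cost of an ERM at size $n$.
- $\mathsf P^Z(\epsilon,\delta)$ is the least cost of a proper learner at any size at which it is $(\epsilon,\delta)$-accurate.

By Lemma 2.2, cost is the number of guesses when $\mathcal I=\mathbb N$. The definition of $\mathsf P^Z$ places no bound on the sample size and requires no uniformity in $\epsilon$ or $\delta$. Our lower bounds therefore also apply to learners with noncomputable sample functions.

**Theorem 3.3.** *For each $d\ge1$ there are constants $c_d,C_d>0$ with the following property. Given an oracle $Z$, let*
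$$\alpha=\begin{cases}1-2^{-d}&\text{if }\emptyset'\not\le_T Z,\\ d/(d+1)&\text{if }\emptyset'\le_T Z.\end{cases}$$

1. *Every computable presentation of a class of Littlestone dimension at most $d$ satisfies, for all $n\ge1$ and $\epsilon,\delta\in(0,1)$,*
$$\mathsf E^Z(n)\le C_d\,n^\alpha,\qquad \mathsf P^Z(\epsilon,\delta)\le C_d\,\epsilon^{-\alpha}.$$
2. *Some such presentation, with index space $\mathbb N$, satisfies, for all $n\ge1$ and $\epsilon,\delta\in(0,1)$,*
$$\mathsf E^Z(n)\ge c_d\,n^\alpha,\qquad \mathsf P^Z(\epsilon,\delta)\ge c_d\,(1-\delta)\,\epsilon^{-\alpha}.$$

*The presentation in (2) depends only on $d$ and on whether $\emptyset'\le_T Z$. When $\emptyset'\not\le_T Z$, the constants may be taken to be $1/16$ and $10$ for every $d$.*

All of our lower bounds pass through the optimal number of errors. For samples of size $n$, write $\operatorname{err}_n(S)=n\operatorname{opt}(S)$.

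**Lemma 3.4.** *Suppose $\operatorname{err}_n$ is not $k$-enumerable relative to $Z$. Then $\mathsf E^Z(n)\ge k+1$, and $\mathsf P^Z(\epsilon,\delta)\ge(1-\delta)(k+1)$ whenever $\epsilon<1/n$.*

*Proof.* The number of errors of a hypothesis on $S$ is computable from its index and $S$. The first claim thus follows from Lemma 2.2.

Now let $\mathfrak A$ be $(\epsilon,\delta)$-accurate and of cost $r$ at size $m$. For $u\in[n]^m$, let $S_u$ consist of the examples of $S$ in the positions listed by $u$, and put
$$f_u(S)=nL_S(\mathfrak A(S_u)).$$
Each $f_u$ is $r$-enumerable relative to $Z$, by Lemma 2.2. Apply accuracy to the empirical distribution of $S$. Since $\epsilon<1/n$, we have $f_u(S)=\operatorname{err}_n(S)$ for at least $(1-\delta)n^m$ values of $u$.

Run all $n^m$ enumerations, and print each number that appears in at least $\lceil(1-\delta)n^m\rceil$ of them. This prints $\operatorname{err}_n(S)$, and prints at most $r/(1-\delta)$ numbers in total. Hence $r/(1-\delta)\ge k+1$. ∎

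## 4. Bounds on the cost

### 4.1. Upper bounds

In this subsection, $\mathcal H$ is computably presented, $\operatorname{Ldim}\mathcal H\le d$, and $\epsilon\in(0,1]$ is rational.

Our machines print indices $j$ of hypotheses $h_j$. Their guesses depend only on the labels and the values $h_j(x_i)$, so the last guess is independent of the name of the sample. It is also a pointwise limit of continuous functions of the sample, and so defines a proper learner.

#### 4.1.1. Without an oracle

A Littlestone class cannot have many well-separated empirical errors. Its members cluster around a single function, whereas most of a long list of separated numbers must be far from any given number.

**Lemma 4.1.** *Let $G$ be a class of $N$ hypotheses with $\operatorname{Ldim}G\le d$. If their empirical errors on some sample differ pairwise by at least $\epsilon$, then $N\le(5/\epsilon)^{1-2^{-d}}$.*

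*Proof.* We use induction on $d$. A class of dimension $0$ has one member, so assume $d\ge1$ and $N\ge2$. Let $S=(x_i,y_i)_{i\in[n]}$ be the sample.

By Lemma 2.5, for each $x$ there is a label $c(x)$ such that $\{g\in G:g(x)\ne c(x)\}$ has dimension at most $d-1$. By induction, this subclass has at most $M=(5/\epsilon)^{1-2^{1-d}}$ members. Therefore
$$\sum_{g\in G}|L_S(g)-L_S(c)|\le\frac1n\sum_{i\in[n]}|\{g\in G:g(x_i)\ne c(x_i)\}|\le M.$$

Order $G$ by empirical error, and pair the first member with the last, the second with the second last, and so on. By the triangle inequality, the left side is at least
$$\epsilon\big((N-1)+(N-3)+\cdots\big)=\epsilon\lfloor N^2/4\rfloor\ge\epsilon N^2/5.$$
Thus $N^2\le5M/\epsilon$, which is the required bound. ∎

**Theorem 4.2.** *Some $\epsilon$-ERM is computable with at most $(5/\epsilon)^{1-2^{-d}}$ guesses.*

*Proof.* Print $0$, and then examine $h_1,h_2,\dots$ in turn. Print $j$ whenever $h_j$ improves on the empirical error of the current guess by at least $\epsilon$. The last guess has error below $\operatorname{opt}(S)+\epsilon$, and Lemma 4.1 bounds the number of guesses. ∎

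#### 4.1.2. With the halting oracle

The halting set cannot in general answer existential questions about a feature, since the feature is an infinite object. We will replace each feature by a finitely described proxy and minimize the error on the proxies exactly. The proxies are chosen so that each is revised boundedly often, and so that any one hypothesis is affected by revisions in at most $d$ of the intervals between guesses.

Map $x\in\mathcal X$ to $\tau(x)=(h_j(x))_{j\in\mathbb N}$, and let $K\subseteq2^{\mathbb N}$ be the closure of $\tau(\mathcal X)$. Regard $h_j$ as the $j$th coordinate function on $K$.

The finite strings that extend to points of $K$ form a c.e. set. Each can be extended computably to a point of $K$, by repeatedly taking the first one-bit extension to be enumerated. This gives a uniformly computable dense sequence in $K$, whose terms we call **test points**.

For $C\subseteq K$, let $\operatorname{Ldim}^*C$ be the dimension of $C$ as a class of functions on $\mathcal H_0$. A point of $K$ can be replaced by a test point, or by a point of $\tau(\mathcal X)$, without changing finitely many given coordinates. Since shattering a tree involves only finitely many hypotheses, $\mathcal H_0$ has dimension at most $d$ on $K$, and $\operatorname{Ldim}^*K\le D_d$. For the same reason, the following statements are uniformly $\Sigma^0_1$:

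- $\operatorname{Ldim}V\ge r$, where $V\subseteq\mathcal H_0$ is specified by values at finitely many test points;
- $\operatorname{Ldim}^*C\ge r$, where $C\subseteq K$ is specified by finitely many coordinates.

Thus $\emptyset'$ computes these dimensions, and finds a core of each nonempty such $V$.

For finite $Q\subseteq K$, the **cells** of $Q$ are the nonempty classes into which $\mathcal H_0$ is divided by its values on $Q$. For $\xi\in K$, let $C(\xi,N)$ consist of the points of $K$ that agree with $\xi$ in the first $N$ coordinates.

A **proxy** $p$ is a tuple of $2d+1$ test points, and $h(p)$ denotes the majority value of $h$ on its entries. It is **certified** for $C=C(\xi,N)$ if its entries lie in $C$ and
$$\operatorname{Ldim}^*\{\zeta\in C:h(\zeta)\ne h(p)\}<\operatorname{Ldim}^*C\quad\text{for all }h\in\mathcal H_0.$$
Once $\operatorname{Ldim}^*C$ is known, this is a $\Pi^0_1$ condition. Certification is therefore decidable from $\emptyset'$.

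**Lemma 4.3.** *For every $\xi\in K$ and $N\in\mathbb N$, there are $N'\ge N$ and a proxy certified for $C(\xi,N')$.*

*Proof.* The dual dimensions of the sets $C(\xi,N')$ are nonincreasing in $N'$. Choose $N'\ge N$ from which they are constant, and put $C=C(\xi,N')$.

For each $h\in\mathcal H_0$, the set $\{\zeta\in C:h(\zeta)=h(\xi)\}$ contains $C(\xi,N'')$ for large $N''$, and so has dual dimension $\operatorname{Ldim}^*C$. By Lemma 2.5, its complement in $C$ has smaller dual dimension. It therefore suffices to find a proxy $p$ with entries in $C$ such that $h(p)=h(\xi)$ for all $h$.

Choose the entries $a_1,\dots,a_{2d+1}$ successively. At step $l$, take a core of each cell of $\{\xi,a_1,\dots,a_{l-1}\}$. Let $a_l\in C$ be a test point at which every member of these cores has the same value as at $\xi$.

If $h(a_l)\ne h(\xi)$, then adding $a_l$ lowers the dimension of the cell containing $h$, by Lemma 2.5. For a given $h$ this happens at most $d$ times. Hence $h(p)=h(\xi)$. ∎

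**Algorithm 4.4.** Given $S=(x_i,y_i)_{i\in[n]}$, put $\xi_i=\tau(x_i)$. Maintain an integer $N$, a finite set $Q$ of test points, and proxies $p_i$ for $i\in[n]$.

To *install at $i$*, search in a fixed order for $N'\ge N$ and a proxy certified for $C(\xi_i,N')$. Make this proxy $p_i$, add its entries to $Q$, and set $N=N'$.

Begin with $N=0$ and $Q=\emptyset$, and install at every $i$. Then repeat the following round forever.

1. Find a core of each cell of $Q$. Increase $N$ by at least one, and far enough that all these cores lie in $\{h_j:j<N\}$.
2. If $h_j(p_i)\ne h_j(\xi_i)$ for some $i\in[n]$ and $j<N$, install again at the least such $i$ and end the round.
3. Otherwise, let $g$ be the first member of the cores with least empirical error on $S$. Print its index if nothing has been printed yet, or if $g$ improves on the empirical error of the last guess by at least $\epsilon$.

The analysis uses the following counting lemma.

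**Lemma 4.5.** *Let $w_1,\dots,w_k\ge0$ have sum at most $W$, where $W\ge1$. Suppose that for each $t\in\{0,\dots,k\}$ there is a set $J_t\subseteq\{1,\dots,t\}$ of size at most $d$ such that*
$$t-s\le\sum_{j\in J_t,\ j>s}w_j\qquad(0\le s\le t).$$
*Then $k+1\le(2^d+1)W^{d/(d+1)}$.*

*Proof.* Put $B=W^{1/(d+1)}$. Say that $j$ *covers* $t$ if $1\le j\le t$ and $w_j\ge B(t-j+1)$. Each $j$ covers at most $w_j/B$ numbers, so at most $W/B=B^d$ numbers are covered.

Suppose $t$ is not covered. List $J_t$ as $j_1>\dots>j_r$, and put $j_{r+1}=0$ and $a_l=t-j_l+1$. Taking $s=j_l$ gives
$$a_l\le1+B(a_1+\dots+a_{l-1}).$$
By induction, $a_l\le(B+1)^{l-1}$. Hence $t+1=a_{r+1}\le(2B)^d$, so at most $(2B)^d$ numbers are not covered. ∎

**Theorem 4.6.** *Algorithm 4.4 computes an $\epsilon$-ERM relative to $\emptyset'$ with at most $(2^d+1)(D_d/\epsilon)^{d/(d+1)}$ guesses.*

*Proof.* Every installation terminates, by Lemma 4.3. Suppose that $p_i$, certified for $C$, is replaced in step 2 because of $h_j$. The new proxy is certified for a nonempty subset of $\{\zeta\in C:h_j(\zeta)\ne h_j(p_i)\}$, which has smaller dual dimension than $C$. So the proxy at each position is replaced at most $D_d$ times.

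In a round that reaches step 3, define
$$\lambda(h)=\tfrac1n\,|\{i:h(p_i)\ne y_i\}|.$$
This function is constant on cells. It agrees with $L_S$ on their cores, since step 2 was passed. The hypothesis $g$ selected in step 3 therefore satisfies
$$L_S(g)=\lambda(g)=\min_{h\in\mathcal H_0}\lambda(h).\tag{1}$$

After the last replacement, every round reaches step 3, and $N$ tends to infinity. Thus the final proxies satisfy $h(p_i)=h(\xi_i)$ for all $h\in\mathcal H_0$. In these rounds $\lambda=L_S$, so by (1) the last guess has error below $\operatorname{opt}(S)+\epsilon$.

It remains to count the guesses $g_0,\dots,g_k$. In the round that prints $g_s$, denote the function $\lambda$ by $\lambda_s$ and the cell containing $h$ by $V_s(h)$. Since $Q$ only grows, $V_s(h)\subseteq V_{s-1}(h)$. Define $w_s$ so that $\epsilon nw_s$ is the number of positions whose proxy is replaced between guesses $s-1$ and $s$. Then
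$$\sum_{s=1}^k w_s\le D_d/\epsilon,\qquad|\lambda_s(h)-\lambda_{s-1}(h)|\le\epsilon w_s.\tag{2}$$

We claim that
$$\operatorname{Ldim}V_s(h)=\operatorname{Ldim}V_{s-1}(h)\quad\Longrightarrow\quad\lambda_s(h)=\lambda_{s-1}(h).\tag{3}$$
Consider a position $i$ whose proxy was replaced. Let $p$ and $p'$ be its proxies at guesses $s-1$ and $s$, and put $c=h(p)$. Let $F$ be the core of $V_{s-1}(h)$ found in the round of guess $s-1$.

Every member of $F$ has value $c$ at $p$, because it shares a cell with $h$. It has value $c$ at $\xi_i$, because step 2 was passed. It then has value $c$ at every entry of $p'$, because $p'$ was installed after $N$ had exceeded the indices of $F$.

If $h$ differed from $c$ at an entry of $p'$, Lemma 2.5 would give $\operatorname{Ldim}V_s(h)<\operatorname{Ldim}V_{s-1}(h)$. Under the hypothesis of (3) we thus have $h(p')=h(p)$, and the claim follows.

Let $J_t$ be the set of $j\in\{1,\dots,t\}$ with $\operatorname{Ldim}V_j(g_t)<\operatorname{Ldim}V_{j-1}(g_t)$. It has at most $d$ elements. For $s\le t$, the printing rule and (1)–(3) give
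$$\epsilon(t-s)\le L_S(g_s)-L_S(g_t)\le\lambda_s(g_t)-\lambda_t(g_t)\le\epsilon\sum_{j\in J_t,\ j>s}w_j.$$
Now apply Lemma 4.5 with $W=D_d/\epsilon$. ∎

### 4.2. Lower bounds

#### 4.2.1. Discrete features

As in [AAB+20] and [AAD+21, Theorem 4.6], we add hypotheses to the class as programs halt. Here a hypothesis records the $d$ digits of a count of halting programs. The multiplicities in the sample make the number of examples it classifies correctly equal to that count. Choosing very unequal bases for the digits gives the exponent of Lemma 4.1.

**Theorem 4.7.** *For every $d\ge1$ there is a computable presentation with $\mathcal X=\mathcal I=\mathbb N$, of a class of Littlestone dimension at most $d$, with the following property. For every $n\ge1$ there is $k$ with $k+1\ge n^{1-2^{-d}}/8$ such that $\operatorname{err}_n$ is not $k$-enumerable relative to any $Z$ with $\emptyset'\not\le_T Z$.*

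*Proof.* We first choose the bases. Given $n$, put $L=\lfloor\log_2n\rfloor$ and $R=\lceil L/2^d\rceil$. For $0\le i\le d$, let
$$r_i=2^{d-i}R+(d-i)+1,\qquad u_i=2^{\max(0,\,L-r_i)}.$$
Then $u_0=1$, and $b_i=u_i/u_{i-1}$ is a positive integer for $1\le i\le d$. We claim that
$$\sum_{i=1}^d u_{i-1}\binom{b_i}{2}\le n.\tag{4}$$
The $i$th term vanishes if $u_i=1$. Otherwise, since $r_{i-1}=2r_i-(d-i)$, it is at most
$$\frac{u_i^2}{2u_{i-1}}\le2^{2(L-r_i)-(L-r_{i-1})-1}=2^{L-(d-i)-1}.$$
Summing proves (4). Put $k=u_d-1$, so that
$$k+1\ge2^{L-R-1}\ge2^{L(1-2^{-d})-2}\ge n^{1-2^{-d}}/8.$$
Each $t\in\{0,\dots,k\}$ has a unique expansion $t=\sum_{i=1}^d t_iu_{i-1}$ with $t_i\in[b_i]$.

We next define the class. For $\bar e\in\mathbb N^k$, let $\#\bar e$ be the number of its entries that lie in the halting set. Fix a computable injective coding $\langle\cdot\rangle$ of tuples by positive integers. For every $n\ge1$, every $\bar e\in\mathbb N^k$ with $k=k(n)$, and every $t\le\#\bar e$, include the indicator $h_{n,\bar e,t}$ of
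$$\{\langle n,\bar e,i,t_i\rangle:1\le i\le d\}.$$
The admissible triples form an infinite c.e. set, and enumerating it gives a computable presentation. Each support has size $d$, so the dimension is at most $d$.

Given $\bar e$, form a sample with $au_{i-1}$ copies of $(\langle n,\bar e,i,a\rangle,1)$ for each $i$ and each $a\in[b_i]$. By (4), we can pad it to size $n$ with copies of $(0,1)$. The hypothesis $h_{n,\bar e,t}$ is correct on exactly $t$ examples. Hypotheses belonging to other pairs $(n',\bar e')$ are correct on none. Thus $\operatorname{err}_n$ takes the value $n-\#\bar e$ on this sample.

A $k$-enumeration of $\operatorname{err}_n$ therefore gives a $k$-enumeration of $\#\bar e$. For $k=0$ none exists, and for $k\ge1$ Theorem 2.3 applies. ∎

#### 4.2.2. Features with one limit point

To obtain a bound relative to every oracle, we move the sample slightly each time the machine prints the correct answer. The next lemma is the usual argument from levels of discontinuity (cf. [Her96]).

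**Lemma 4.8.** *Let $A_0,\dots,A_k$ be sets of samples of size $n$, with $A_0\ne\emptyset$ and $A_s\subseteq\overline{A_{s+1}}$ for $s<k$. Suppose that $\operatorname{err}_n$ is constant on each $A_s$, and that these constants are distinct. Then $\operatorname{err}_n$ is not $k$-enumerable relative to any oracle.*

*Proof.* Call a name of $S$ *tight* if its $i$th term is at distance less than $2^{-i-1}$ from $S$. A finite prefix of a tight name of $S$ extends to a tight name of any sample sufficiently close to $S$.

Run a supposed enumerator on a tight name of some $S_0\in A_0$ until it prints $\operatorname{err}_n(S_0)$. Extend the prefix it has read to a tight name of some $S_1\in A_1$, and continue until it has printed $\operatorname{err}_n(S_1)$. Repeating this produces a name on which it prints $k+1$ distinct numbers. ∎

**Theorem 4.9.** *For every $d\ge1$ there is a computable presentation with $\mathcal X=\{0\}\cup\{2^{-j}:j\in\mathbb N\}$ and $\mathcal I=\mathbb N$, of a class of VC dimension $1$ and Littlestone dimension at most $d$, with the following property. For every $n\ge1$ there is $k$ with $k+1\ge n^{d/(d+1)}/(d2^d)$ such that $\operatorname{err}_n$ is not $k$-enumerable relative to any oracle.*

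*Proof.* Computably identify the isolated points of $\mathcal X$ with the nonempty strings in $\mathbb N^{\le d}$, and write $*$ for the limit point. For $\sigma\in\mathbb N^{\le d}$, let $h_\sigma$ be the indicator of the set of nonempty prefixes of $\sigma$.

Equality with a given isolated point is decidable, so this is a computable presentation. Supports have size at most $d$, which bounds the Littlestone dimension. If two strings lie in one support, then every support containing the longer contains the shorter. Hence no pair is shattered, and the VC dimension is $1$.

Put $b=\max\{1,\lfloor(2n/d)^{1/(d+1)}\rfloor\}$ and $k=b^d-1$. Since $b\ge\frac12(2n/d)^{1/(d+1)}$, the number $k+1$ is as large as claimed. The case $b=1$ is trivial, so assume $b\ge2$.

For $1\le t\le k$, obtain $\pi(t)$ by changing the lowest nonzero base-$b$ digit of $t$ to zero, and put $w_t=t-\pi(t)$. Grouping by the position and value of that digit gives
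$$\sum_{t=1}^k w_t=\sum_{i=0}^{d-1}b^{d-1-i}\sum_{a=1}^{b-1}ab^i=\frac{d\,b^d(b-1)}2\le n.$$
Consider samples consisting of $w_t$ copies of $(x_t,1)$ for $t=1,\dots,k$, padded to size $n$ with copies of $(*,1)$. Let $x_0$ denote the empty string. Define $A_s$ to be the set of these samples in which

- $x_1,\dots,x_s$ are distinct strings;
- $x_t$ extends $x_{\pi(t)}$ by one symbol for $1\le t\le s$; and
- $x_t=*$ for $t>s$.

For $t\le s$, the length of $x_t$ is the number of nonzero digits of $t$. If $s<k$, then $x_{\pi(s+1)}$ therefore has length less than $d$. Its infinitely many one-symbol extensions converge to $*$, and all but finitely many can serve as $x_{s+1}$. Thus $A_s\subseteq\overline{A_{s+1}}$.

For a sample in $A_s$, the set $\{x_0,\dots,x_s\}$ is closed under prefixes. Given $\sigma$, let $x_t$ be the longest prefix of $\sigma$ in this set. Then $h_\sigma$ is correct on exactly $w_t+w_{\pi(t)}+\cdots=t$ examples. Hence $\operatorname{err}_n=n-s$ on $A_s$, and Lemma 4.8 applies. ∎

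These classes all have VC dimension $1$, so no exponent below $1$ can be guaranteed in terms of VC dimension alone.

*Proof of Theorem 3.3.* On samples of size $n$, a $(1/n)$-ERM is an ERM. For the bound on $\mathsf P^Z$, choose a rational $\epsilon'\in[\epsilon/2,2\epsilon/3]$. By uniform convergence [SB14, Theorem 6.8], every $\epsilon'$-ERM is $(\epsilon,\delta)$-accurate at a size $O((d+\log(1/\delta))/\epsilon^2)$. The suprema involved may be taken over the countable class $\mathcal H_0$, and so are measurable. Part (1) now follows from Lemma 2.2 and Theorems 4.2 and 4.6.

Part (2) follows from Lemma 3.4 and Theorems 4.7 and 4.9. For $\mathsf P^Z$, take $n=\lceil1/\epsilon\rceil-1$, so that $1/(2\epsilon)\le n<1/\epsilon$. ∎

#### 4.2.3. Arbitrary classes

Finally, we show that the exponent $1/2$ of dimension one is the smallest that discontinuity can produce. Call $\mathcal H$ **equicontinuous** if every point has a neighborhood on which all members of $\mathcal H$ are constant. The next theorem makes no assumption on dimension.

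**Theorem 4.10.** *Let $\mathcal H$ be computably presented. If $\mathcal H$ is equicontinuous, then it has an ERM computable from $\emptyset'$. Otherwise, $\mathsf E^Z(n)\ge\lfloor\sqrt n\rfloor$ for every $n\ge1$ and every oracle $Z$.*

*Proof.* Suppose $\mathcal H$ is equicontinuous. It is a $\Pi^0_1$ property of a rational ball that every $h_j$ is constant on its intersection with $\mathcal X$. Using $\emptyset'$, find such a ball around each feature of the sample. The empirical error of $h_j$ is computable from $j$, the labels, and these balls. So $\emptyset'$ finds the least $j$ that minimizes it.

Otherwise there are points $x_l\to x_*$ and hypotheses $g_l$ with $g_l(x_l)\ne g_l(x_*)$. Passing to a subsequence, and exchanging the labels if necessary, assume that $g_l(x_*)=0$ and $g_l(x_l)=1$ for all $l$.

Put $k=\lfloor\sqrt n\rfloor-1$ and $M=k(k+1)/2\le n/2$. Consider samples consisting of $n-M$ copies of $(x_*,0)$ followed by $M$ examples labeled $1$. Define the *gain* of such a sample to be the largest number of these $M$ positive examples classified correctly by a hypothesis that vanishes at $x_*$. Every other hypothesis makes at least $n-M\ge M$ errors, so $\operatorname{err}_n$ equals $M$ minus the gain.

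Let $A_s$ consist of the samples of gain $s$ in which at most $s(s+1)/2$ positive examples lie away from $x_*$. Then $A_0$ is nonempty. A sample in $A_s$ with $s<k$ has at least $s+1$ positive examples at $x_*$. Fix $l$ and move them to $x_l$ one at a time. Each move raises the gain by zero or one, and after $s+1$ moves $g_l$ witnesses a gain of at least $s+1$. One of the resulting samples therefore lies in $A_{s+1}$.

Letting $l\to\infty$ shows that $A_s\subseteq\overline{A_{s+1}}$. Lemmas 4.8 and 3.4 complete the proof. ∎

**Corollary 4.11.** *The presentation constructed in [AAD+21, Theorem 4.8] satisfies*
$$\lfloor\sqrt n\rfloor\le\mathsf E^Z(n)\le\sqrt{5n}$$
*for every $n\ge1$ and every oracle $Z$.*

*Proof.* Its hypotheses are the indicators of the nonempty sets
$$\{e\}\times\{z\in\mathbb N^{\mathbb N}:\text{program }e\text{ with oracle }z\text{ halts on input }0\text{ in exactly }t\text{ steps}\}.$$
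These sets are pairwise disjoint, so the Littlestone dimension is at most $1$, and Theorem 4.2 gives the upper bound. If $e$ searches its oracle for a nonzero entry, then equicontinuity fails at $(e,0^\omega)$. Theorem 4.10 gives the lower bound. ∎

**Remark 4.12.** The proof of Theorem 4.10 uses samples in which features coincide, and it applies to the decision stumps of [AAD+21]. The counting criterion for computable ERM in [AAD+21, Theorem 4.4] should therefore be read as assuming that one is told which features of the sample are equal.
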